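# Oracle Label Allocation for Active Statistical Inference with Any Number of Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Active Statistical Inference (ASI) corrects machine predictions using a small, deliberately chosen set of labels. Mohanty and Khanna showed that dividing the budget among $K$ fixed strata lowers the asymptotic variance of ASI, provided that an inequality in the unknown stratum difficulties holds. We remove both this proviso and the restriction on $K$. For bounded residuals, we give an unbiased procedure that uses at most $n_b$ labels and whose normalized variance exceeds that of the oracle allocation by at most a constant times
$$n_b^{-1/3}+\min\{(K/n_b)^{1/3},\ b^{1/4}\}.$$
Here $b$ is the between-stratum variance of the predictor's mean error, plus the reciprocal of the average stratum size. We prove that this rate is minimax among all unbiased adaptive procedures, for every $n_b$, $K\ge2$ and $b\le1$. A well-calibrated predictor therefore makes the oracle variance attainable even when strata vastly outnumber labels.

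## 1 Introduction

Predictions are cheap, but verified labels are not. Active Statistical Inference [1] labels each point with probability proportional to a model's uncertainty, then removes the model's bias by inverse probability weighting. When the uncertainty score misjudges which parts of the data are hard, labels are wasted.

Mohanty and Khanna [2] address this with AdaStrat-ASI, which splits the budget among $K$ strata using a label-free proxy for difficulty. Their main result, Theorem 5.6, states that its asymptotic covariance has smaller trace than that of ASI if
$$\sum_{k}\frac{\gamma_k}{\mathbb E[n_{b_k}^{\rm ASI}]}>\sum_k\frac{\gamma_k}{n_{b_k}^{\rm AdaStrat}}. \tag{1}$$
Here $n_{b_k}$ is the budget of stratum $k$ and $\gamma_k$ is its weighted oracle difficulty.

Condition (1) depends on the unobserved labels, and $K$ is held fixed. One can spend labels to learn the $\gamma_k$, but the worst-case cost of doing so is of order $(K/n_b)^{1/3}$ [3]. That guarantee is empty once $K$ is comparable to $n_b$, which is common when strata are documents, proteins or users.

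*Can we match the oracle allocation when most strata will never receive a label?*

We show that the answer is governed by calibration. If the predictor's mean error varies little between strata, one stratum can stand in for many others at little cost, even when their difficulties are unrelated. Our contributions are as follows.

- **Method.** We merge strata at random and learn the difficulties of the survivors only (Section 4).
- **Validity.** The estimator is exactly unbiased, whether or not the predictor is calibrated, and never exceeds its budget. It supports asymptotically valid confidence intervals (Theorem 5.2).
- **Efficiency.** Without assuming (1), we bound its excess variance over the oracle in finite samples, for every $K$ (Theorem 5.3). The oracle is at least as good as both ASI and AdaStrat-ASI. We also treat unknown calibration error and smooth M-estimation (Proposition 5.5 and Corollary 5.6).
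- **Optimality.** No unbiased procedure improves the rate, even if it adapts after every label. Procedures that allocate without labels have constant worst-case excess variance (Theorem 5.4).

**Technical Overview.** Learning a difficulty to accuracy $\varepsilon$ can take $\varepsilon^{-2}$ labels. With a fraction $\varepsilon$ of the budget, we can do this for about $n_b\varepsilon^3$ strata. Letting them represent all the others adds variance of order $b/\varepsilon^3$, and balancing this against $\varepsilon$ gives $b^{1/4}$. The survivors may also be unusually hard or easy by chance. A cheap screening round controls this effect and yields the term $n_b^{-1/3}$.

For the lower bound, we build strata in which deep sampling is needed to discover the difficulty but is wasteful for estimating the mean. A single martingale shows that no adaptive rule avoids both losses.

## 2 Related Works

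**ML-enabled Data Annotation and Inference.** ASI builds on prediction-powered inference [4], which Fisch et al. [5] combined with stratification. Li et al. [6] tune between uniform and uncertainty sampling, and Ma and Candès [7] optimize over smooth labeling policies. Kluger and Bates [8] establish M-estimation under multiwave sampling. Wu et al. [9] select labels sequentially from the whole pool, and Skalnes and Oberst [10] study fixed-size samples. Broska and Howes [11] compare labeling designs for clustered data. To our knowledge, none of these works gives a guarantee against the stratum-level oracle that remains informative when $K\ge n_b$.

**Stratified Sampling and Adaptivity.** The oracle rule is Neyman allocation [12]. Methods for learning it include [13, 14, 15]. Cytrynbaum [16] combines pilot estimates with fine stratification, and Armstrong [17] gives first-order efficiency bounds over adaptive designs.

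The closest work is that of Carpentier and Munos [3]. In our normalization, they obtain the minimax rate $(K/n_b)^{1/3}$, up to logarithms, for the pseudo-regret of adaptive allocation. That branch of our rate is theirs in substance. The branch $n_b^{-1/3}+b^{1/4}$ and its optimality are new to our knowledge. It requires no smoothness or similarity of the difficulties across strata.

**Subsampling Strata and Information Bounds.** Selecting one member of a group and giving it the group's total weight is the device of Rao, Hartley and Cochran [18]. Our lower bound combines the sequential Cramér–Rao argument [19] with finite parameter changes in the manner of Barankin [20]. Hiding variance in rare events is a familiar idea from allocation lower bounds such as [3].

## 3 Preliminaries

**Problem Setup.** We condition on a pool of $n$ units, so expectations refer to the labeling procedure alone. The budget is $n_b$, and $\rho=n_b/n$. Labeling unit $i$ reveals a residual $\Delta_i\in\mathbb R^d$. We estimate $\bar\Delta=n^{-1}\sum_i\Delta_i$.

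For a mean, $\Delta_i=Y_i-f(X_i)$, where $f$ is the predictor. For least squares, $\Delta_i=H^{-1}X_i(Y_i-f(X_i))$ with $H=n^{-1}\sum_iX_iX_i^\top$. In both cases, adding $\bar\Delta$ to the estimator computed from predictions gives exactly the estimator computed from all labels. Other smooth losses reduce to this problem through a Newton step.

**Stratification and Model Performance.** The pool is partitioned into nonempty strata $\mathcal A_1,\dots,\mathcal A_K$, with sizes $n_k$ and weights $w_k=n_k/n$. Let $u>0$ be the uncertainty score, including any mixing with the uniform rule. Write $\bar u$ and $\bar u_k$ for its pool and stratum averages, and put $s_i=u(X_i)/\bar u_k$ for $i\in\mathcal A_k$. Define
$$\mu_k=\frac1{n_k}\sum_{i\in\mathcal A_k}\Delta_i,\qquad r_k^2=\frac1{n_k}\sum_{i\in\mathcal A_k}\frac{\|\Delta_i\|^2}{s_i},\qquad S=\sum_kw_kr_k .$$
Thus $r_k^2$ is the pool version of the difficulty $R_k^*$ in [2], and $\gamma_k=w_k^2r_k^2$. We measure miscalibration by
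$$\beta=\sum_kw_k\|\mu_k-\bar\Delta\|^2,\qquad b=\beta+K/n .$$
A bias shared by all strata does not contribute to $b$. For an i.i.d. pool with bounded residuals whose expectation is the same in every stratum, $\mathbb Eb=O(K/n)$.

**Active Statistical Estimator.** A *procedure* queries at most $n_b$ labels and outputs an estimate $T$. Each query may depend on the unlabeled data, earlier labels and external randomness. The procedure is *unbiased* if $\mathbb ET=\bar\Delta$ for every pool satisfying Assumption 5.1. Its normalized variance is
$$V=n_b\,\mathbb E\|T-\bar\Delta\|^2 .$$

Our benchmarks need only meet the budget in expectation. An *allocation* is a positive vector $x$ with
$$\sum_kw_kx_k\le1,\qquad x_k\le c_k:=\Big(\rho\max_{i\in\mathcal A_k}s_i\Big)^{-1}.$$
It labels each unit $i\in\mathcal A_k$ independently with probability $\rho x_ks_i$. The inverse probability weighted estimator then has normalized variance
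$$V(x)=\sum_k\frac{w_kr_k^2}{x_k}-\frac\rho n\sum_i\|\Delta_i\|^2. \tag{2}$$
ASI corresponds to $x_k=\bar u_k/\bar u$, and AdaStrat-ASI to $x_k=n_{b_k}/(n_bw_k)$. Condition (1) says that the second has the smaller value of (2). The oracle variance is
$$V_{\rm or}=\inf_xV(x).$$

All methods here use the pool weights $n_k/n$, as in the estimator displayed in [2]. Knowing the population weights would remove a further between-stratum term, which does not concern label allocation.

## 4 Main Algorithm

The algorithm has one parameter $\varepsilon\in[n_b^{-1/3},1/22]$ and uses two operations.

A *draw* from stratum $k$ picks unit $i$ with probability $s_i/n_k$, labels it, and returns $D=\Delta_i/s_i$. Draws are independent, with $\mathbb ED=\mu_k$ and $\mathbb E\|D\|^2=r_k^2$.

A *merge at level $h$* acts on a list of weighted strata:

1. Each stratum of weight at least $h$ forms its own group.
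2. The others are scanned in order, and a group is closed as soon as its weight reaches $h$. The last group may be lighter.
3. Independently in each group, one member is chosen with probability proportional to its weight. It receives the group's total weight, and the others receive weight zero.

### 4.1 Scouting Stage

If $K\le n_b\varepsilon^3$, set $W_k=w_k$ and $v_k=\varepsilon$, and go directly to Step 3. We call this the *unmerged* case.

1. **Screen.** Merge at level $1/(n_b\varepsilon^2)$. Take $\lceil1/\varepsilon\rceil$ draws from each survivor $k$. Let $v_k$ be the smallest of $\varepsilon,2\varepsilon,4\varepsilon,\dots$ that is at least the average of $\|D\|^2$ over these draws.
2. **Merge again.** For each value $v$, merge the survivors having $v_k=v$ at level $1/(n_b\varepsilon^2v)$. Call the resulting weights $W_k$.
3. **Measure.** Take $t_k=\lceil1/(\varepsilon v_k)\rceil$ new draws from each stratum with $W_k>0$. Let $\hat r_k^2$ be the average of $\|D\|^2$ over these draws, plus $1/t_k$.

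Sums involving $W_k$ run over the final survivors.

### 4.2 Attacking Stage

Set $x_k=\min\{c_k,\hat r_k/\lambda\}$ in the unmerged case, and $x_k=\hat r_k/\lambda$ otherwise. Choose $\lambda>0$ so that $\sum_kW_kx_k=1-11\varepsilon$. For each unit $i$ in a surviving stratum $k$, independently draw
$$\xi_i\sim{\rm Bernoulli}(\pi_i),\qquad \pi_i=\min\{1,\ n_bW_kx_ks_i/n_k\}.$$
Let $B$ be $n_b$ minus the number of scouting draws, and let $M=\sum_i\xi_i$. If $M\le B$, label all selected units. Otherwise, *trim* the sample by labeling a uniformly random subset of $B$ selected units.

### 4.3 Final Estimation

Put $y_i=W_k\Delta_i/n_k$ for $i\in\mathcal A_k$. Summing over the units labeled in the attacking stage, output
$$T=\max\{1,M/B\}\sum_{i}\frac{y_i}{\pi_i},\qquad \hat\Gamma=n_b\sum_i\frac{1-\pi_i}{\pi_i^2}\,y_iy_i^\top. \tag{3}$$
The matrix $\hat\Gamma$ estimates $\Gamma=n_b\sum_i(\pi_i^{-1}-1)y_iy_i^\top$, where the sum runs over all units in surviving strata.

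## 5 Theoretical Analysis

**Assumption 5.1.** For every unit, $\|\Delta_i\|\le\min\{1,s_i\}$ and $\rho s_i\le1$.

The first condition holds after rescaling when the residuals have a known bound and the $s_i$ are bounded below. The second says that proportional allocation, $x\equiv1$, is feasible. Throughout, $c$ and $C$ are positive absolute constants.

We first establish validity, then bound the excess variance, and finally show that the bound is optimal.

**Theorem 5.2 (Validity).** *Under Assumption 5.1, the algorithm is unbiased and uses at most $n_b$ labels.*

*Consider a sequence of pools of fixed dimension with $n_b\to\infty$, along which either $K\le n_b\varepsilon^3$ or $\beta/\varepsilon^3\to0$. If $1/\Gamma_{jj}=O_P(1)$, then*
$$\mathbb P\Big(|T_j-\bar\Delta_j|\le z_{1-\alpha/2}\sqrt{\hat\Gamma_{jj}/n_b}\Big)\to1-\alpha .$$

**Theorem 5.3 (Efficiency).** *For every pool satisfying Assumption 5.1,*
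$$V\le V_{\rm or}+C\varepsilon+\frac{4b}{\varepsilon^3}\,\mathbf 1\{K>n_b\varepsilon^3\}. \tag{4}$$

For fixed $K$, take $\varepsilon=(K/n_b)^{1/3}$. Then, with no assumption on calibration,
$$V\le\min\{V_{\rm ASI},V_{\rm AdaStrat}\}+O(n_b^{-1/3}).$$
The limiting improvement over ASI is strict whenever $V_{\rm ASI}-V_{\rm or}$ has a positive limit. Condition (1) implies this, but the proxy no longer has to be any good. It is enough that ASI's allocation is not already optimal. The same conclusions hold, with a vanishing remainder, for arbitrary $K$ as soon as $b\to0$.

To state the optimal rate, let $\mathcal R(n_b,K,b_0)$ be the infimum, over unbiased procedures, of the supremum of $V-V_{\rm or}$. The supremum is over pools of any size that satisfy Assumption 5.1, have at most $K$ strata, and have $b\le b_0$.

**Theorem 5.4 (Minimax rate).** *For all $n_b\ge1$, $K\ge2$ and $0<b_0\le1$,*
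$$c\le\frac{\mathcal R(n_b,K,b_0)}{n_b^{-1/3}+\min\{(K/n_b)^{1/3},\,b_0^{1/4}\}}\le C .$$
*If procedures must choose their labeled set before seeing any label, the minimax excess variance is at least $1/4$.*

In particular, when $b_0\le n_b^{-4/3}$, any number of strata is as easy as two. The last assertion shows that some labels must be spent on scouting.

The optimal $\varepsilon$ depends on $b_0$. The next result removes the need to know it.

**Proposition 5.5 (Unknown calibration error).** *Let $n_b\ge2$ and $\eta=(\log^2n_b/n_b)^{1/5}$. There is an unbiased procedure, given no information about $b$, such that every pool satisfying Assumption 5.1 has*
$$V\le V_{\rm or}+C\min\{(K/n_b)^{1/3},\ b^{1/4}+\eta\}.$$

This is the minimax rate simultaneously for all $K\ge2$ and all $b_0\ge\eta^4$.

**General M-estimation.** Suppose the pool is i.i.d. from a fixed law, and $\theta^*$ minimizes the expectation of a convex loss $\ell_\theta$, with Hessian $H\succ0$. Near $\theta^*$, assume that the loss has bounded gradient and bounded, Lipschitz Hessian, uniformly over labels and predictions. Assume that $u$ is bounded above and away from zero, and that $\rho s_i\le1$. Put
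$$\psi_i=H^{-1}\nabla\ell_{\theta^*}(X_i,Y_i),\qquad \Delta_i=H^{-1}\nabla\ell_{\theta^*}(X_i,f(X_i))-\psi_i,$$
and let $\beta_P$ be the population version of $\beta$.

Label the first $N=\lceil n_b^{3/4}\rceil$ units, and compute their M-estimator $\tilde\theta$ and empirical Hessian $\tilde H$. Define $\tilde\Delta_i$ by substituting these for $\theta^*$ and $H$. Run the algorithm on the $\tilde\Delta_i$ with the remaining budget, dividing them by a sufficiently large fixed constant and restoring the scale afterwards. Output
$$\hat\theta=\tilde\theta-\tilde H^{-1}\frac1n\sum_i\nabla\ell_{\tilde\theta}(X_i,f(X_i))+T .$$

**Corollary 5.6.** *Let $n_b\to\infty$ and $n_b^{-1/5}\le\varepsilon\to0$. Suppose one of the following holds:*

1. *The partition is fixed, all strata have positive probability and difficulty, and $\rho$ converges.*
2. *The partition is deterministic and may change with $n$, $\rho\to0$, and either $K/(n_b\varepsilon^3)\to0$ or $(\beta_P+K/n)/\varepsilon^3\to0$.*

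*Then $\Sigma=\rho\operatorname{Cov}(\psi)+\Gamma$ can be consistently estimated, and*
$$\operatorname{Tr}\Sigma\le\rho\operatorname{Tr}\operatorname{Cov}(\psi)+V_{\rm or}+o_P(1).$$
*If $1/\Sigma_{jj}=O_P(1)$, then $\sqrt{n_b/\Sigma_{jj}}\,(\hat\theta_j-\theta_j^*)\xrightarrow{d}\mathcal N(0,1)$.*

For comparison, the sandwich covariance of an allocation $x$ has trace $\rho\operatorname{Tr}\operatorname{Cov}(\psi)+V(x)$ on this scale. All proofs are in the Appendix.

## 6 A Synthetic Example

Take strata of a common even size $m$, with constant uncertainty scores and identical unlabeled data. In a fraction $\phi\ge\rho$ of the strata, half the residuals are $+1$ and half are $-1$. All other residuals are zero. Then $b=1/m$, and
$$V_{\rm ASI}=\phi-\rho\phi,\qquad V_{\rm or}=\phi^2-\rho\phi .$$
A label-free proxy assigns every stratum the same difficulty, so its target allocation equals that of ASI. Our procedure achieves
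$$V\le V_{\rm or}+C(n_b^{-1/3}+m^{-1/4})$$
for every $K$. As $n_b,m\to\infty$ and $\rho\to0$, it reduces the variance of ASI by a factor of at least $1/\phi$. This holds even if $K/n_b\to\infty$, when the oracle gives each hard stratum far less than one label on average.

## 7 Conclusion

**Limitations and Discussion.** Our finite-sample rates assume bounded residuals, which is stronger than the moment conditions in [2]. As in [2], efficiency is measured by the trace of the covariance. The lower bound concerns unbiased procedures and uses large strata, so it does not separately establish sharpness of the term $K/n$ in $b$. We leave open whether $\eta$ in Proposition 5.5 can be replaced by $n_b^{-1/3}$. Constants are not optimized, and we report no experiments.

The benefit of stratified active inference need not depend on a successful difficulty proxy or on having few strata. When strata outnumber labels, the worst-case cost of not knowing their difficulties is of order $n_b^{-1/3}+b^{1/4}$.

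# Appendix

## A Proofs

Assumption 5.1 gives $\|D\|\le1$, $r_k\le1$ and $c_k\ge1$. Let $A=\inf_x\sum_kw_kr_k^2/x_k$, the infimum being over allocations. Cauchy–Schwarz and the choice $x\equiv1$ give
$$S^2\le A\le1,\qquad \max\{0,S^2-\rho\}\le V_{\rm or}\le1. \tag{5}$$

### A.1 The scouting stage

**Lemma A.1.** *Suppose a merge at level $h$ turns weights $a_k$ into $a_k'$. It preserves total weight, leaves at most $1+h^{-1}\sum_ka_k$ survivors, and has $\mathbb Ea_k'=a_k$. For fixed vectors $g_k$,*
$$\mathbb E\Big\|\sum_k(a_k'-a_k)g_k\Big\|^2\le2h\sum_ka_k\|g_k\|^2 .$$

*Proof.* At most one group has weight below $h$, and the first three claims follow from the construction. Groups are independent, and singletons contribute no variance. Any other group $G$ has weight $a_G<2h$. Its variance is at most its second moment, $a_G\sum_{k\in G}a_k\|g_k\|^2$. □

**Lemma A.2.** *If $Z$ is a sum of independent $[0,1]$-valued variables with $\mathbb EZ>0$, then $\mathbb E(1+Z)^{-1}\le1/\mathbb EZ$. Consequently, if $\hat r^2$ is $1/t$ plus the average of $\|D\|^2$ over $t$ draws from a stratum of difficulty $r^2$, then*
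$$\mathbb E\frac{r^2}{\hat r^2}\le1,\qquad \mathbb E\frac{(r-\hat r)^2}{\hat r}\le\sqrt{r^2+1/t}-r .$$

*Proof.* For $z\in(0,1]$ and $x\in[0,1]$, convexity gives $z^x\le1-x(1-z)$. Hence
$$\mathbb E\frac1{1+Z}=\int_0^1\mathbb Ez^Z\,dz\le\int_0^1e^{-(1-z)\mathbb EZ}\,dz\le\frac1{\mathbb EZ}.$$
Applying this to $t\hat r^2=1+Z$ proves the first consequence, which is trivial if $r=0$. Jensen's inequality then gives $\mathbb E[r^2/\hat r]\le r$ and $\mathbb E\hat r\le\sqrt{r^2+1/t}$. Finally, $(r-\hat r)^2/\hat r=r^2/\hat r+\hat r-2r$. □

Define
$$S'=\sum_kW_kr_k,\qquad e_k=\frac{(r_k-\hat r_k)^2}{\hat r_k},\qquad \mathcal E=\sum_kW_ke_k .$$

**Lemma A.3.** *Scouting uses at most $10\varepsilon n_b$ draws. It has $\sum_kW_k=1$ and $\mathbb EW_k=w_k$. Moreover,*
$$\mathbb E\,\mathcal E\le\varepsilon,\qquad \operatorname{Var}(S')\le6\varepsilon,\qquad n_b\,\mathbb E\Big\|\sum_kW_k\mu_k-\bar\Delta\Big\|^2\le\frac{4\beta}{\varepsilon^3}.$$
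*The last two left-hand sides vanish in the unmerged case.*

*Proof.* The unmerged case uses at most $2K/\varepsilon^2\le2\varepsilon n_b$ draws, and Lemma A.2 gives $\mathbb Ee_k\le\varepsilon$. Its other claims are immediate. Now consider the merged case, and recall that $n_b\varepsilon^3\ge1$.

*Cost.* Screening uses at most $(1+n_b\varepsilon^2)(2/\varepsilon)\le4\varepsilon n_b$ draws. Let $\omega_v$ be the total weight of the screened strata having $v_k=v$. Since $v<2$, we have $\lceil1/(\varepsilon v)\rceil\le2/(\varepsilon v)$. Step 3 therefore uses at most
$$\sum_v(1+n_b\varepsilon^2v\,\omega_v)\frac2{\varepsilon v}\le\frac4{\varepsilon^2}+2\varepsilon n_b\le6\varepsilon n_b$$
draws. The claims about the weights follow from Lemma A.1.

*Estimation error.* Let $W_k'$ be the weights after the first merge. Given that merge, each survivor has $\mathbb Ev_k\le\varepsilon+2r_k^2$. Given the screening results, Lemmas A.1 and A.2 bound the expectation of $W_ke_k$ by $W_k'(\sqrt{r_k^2+\varepsilon v_k}-r_k)$. By Jensen's inequality and $r_k\le1$,
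$$\mathbb E[W_ke_k]\le w_k\Big(\sqrt{r_k^2+2\varepsilon r_k^2+\varepsilon^2}-r_k\Big)\le w_k\varepsilon .$$

*Variance from merging.* Apply Lemma A.1 to both merges. For fixed vectors $g_k$,
$$\mathbb E\Big\|\sum_k(W_k-w_k)g_k\Big\|^2\le\frac2{n_b\varepsilon^2}\sum_kw_k\|g_k\|^2\big(1+\mathbb E[v_k^{-1}\mid W_k'>0]\big). \tag{6}$$
Taking $g_k=\mu_k-\bar\Delta$ and using $v_k\ge\varepsilon$ gives the third bound.

The value $v_k$ is at least the screening average and at least $1/\lceil1/\varepsilon\rceil$, so it is at least half their sum. Lemma A.2 gives $r_k^2\,\mathbb E[v_k^{-1}\mid W_k'>0]\le2$. Taking $g_k=r_k$ in (6) yields $\operatorname{Var}(S')\le6/(n_b\varepsilon^2)\le6\varepsilon$. □

### A.2 The attacking stage

Write $\hat S=\sum_kW_k\hat r_k$. Since $\varepsilon/\sqrt2\le\hat r_k\le\sqrt2$ and $1-11\varepsilon\ge1/2$,
$$\hat S\le\sqrt2,\qquad \lambda\le\frac{\hat S}{1-11\varepsilon}\le2\sqrt2,\qquad x_k\ge\varepsilon/4. \tag{7}$$

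**Lemma A.4.** *In the merged case,*
$$\operatorname{Tr}\Gamma\le\frac{S'^2+\sqrt2\,\mathcal E}{1-11\varepsilon},\qquad\text{and hence}\qquad\mathbb E\operatorname{Tr}\Gamma\le S^2+38\varepsilon .$$
*In the unmerged case, $\operatorname{Tr}\Gamma\le V_{\rm or}+22\varepsilon+3\mathcal E$. In both cases, $\mathbb E\operatorname{Tr}\Gamma\le3$.*

*Proof.* In the merged case, $\pi_i^{-1}-1\le n_k/(n_bW_kx_ks_i)$. Therefore
$$\operatorname{Tr}\Gamma\le\sum_k\frac{W_kr_k^2}{x_k}=\frac{\hat S\,(2S'-\hat S+\mathcal E)}{1-11\varepsilon}\le\frac{S'^2+\sqrt2\,\mathcal E}{1-11\varepsilon}.$$
By Lemma A.3, the last numerator has expectation at most $S^2+8\varepsilon$. Now use $S\le1$ and $(1-11\varepsilon)^{-1}\le1+22\varepsilon\le2$.

In the unmerged case, $\operatorname{Tr}\Gamma=V(x)$. Let $g_k(z)=r_k^2/z+\lambda^2z$. This function decreases up to $r_k/\lambda$ and increases afterwards, and $g_k(\hat r_k/\lambda)-\inf_{z>0}g_k(z)=\lambda e_k$. We claim that
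$$g_k(x_k)\le\inf_{0<z\le c_k}g_k(z)+\lambda e_k .$$
This is immediate if $\hat r_k/\lambda\le c_k$. Otherwise $x_k=c_k$, and there are two possibilities. If $r_k/\lambda\ge c_k$, then $x_k$ is the constrained minimizer. If $r_k/\lambda<c_k$, then $g_k(c_k)\le g_k(\hat r_k/\lambda)$. This proves the claim.

For any allocation $x'$, apply the claim with $z=(1-11\varepsilon)x_k'$ and sum with weights $w_k$. Since $\sum_kw_kx_k=1-11\varepsilon$, the terms in $\lambda^2$ can be dropped. Taking the infimum over $x'$ gives
$$\sum_k\frac{w_kr_k^2}{x_k}\le\frac A{1-11\varepsilon}+\lambda\mathcal E\le A+22\varepsilon+3\mathcal E .$$
Subtracting the last term of (2) proves the unmerged bound. The final claim follows from (5) and $\varepsilon\le1/22$. □

**Lemma A.5.** *Trimming occurs with probability at most $e^{-\varepsilon^2n_b/2}$. It preserves the mean of the estimator and increases $V$ by at most $C\varepsilon$.*

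*Proof.* Condition on scouting. We have $B\ge(1-10\varepsilon)n_b$ and $\mathbb EM\le(1-11\varepsilon)n_b$. The Chernoff bound gives
$$\mathbb P(M\ge B)\le e^{-(B-\mathbb EM)^2/(2B)}\le e^{-\varepsilon^2n_b/2}.$$

Given the $\xi_i$, the trimmed estimator is unbiased for $\sum_i\xi_iy_i/\pi_i$. By the variance formula for simple random sampling, its conditional variance is at most $2(M/B-1)_+\sum_i\xi_i\|y_i\|^2/\pi_i^2$.

Let $M_i=M-\xi_i$, which is independent of $\xi_i$. Since $\mathbb EM_i^2\le2B^2$, Cauchy–Schwarz gives
$$\mathbb E\Big(\frac{M_i+1}B-1\Big)_+\le\mathbb E\Big[\frac{M_i}B\mathbf 1\{M_i\ge B\}\Big]\le\sqrt2\,e^{-\varepsilon^2n_b/4}.$$
Also, $\sum_i\|y_i\|\le1$, so $n_b\sum_i\|y_i\|^2/\pi_i\le\operatorname{Tr}\Gamma+n_b$. The increase in $V$ is therefore at most $3(3+n_b)e^{-\varepsilon^2n_b/4}$. This is at most $Cn_b^{-1/3}\le C\varepsilon$, because $\varepsilon^2n_b\ge n_b^{1/3}$. □

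### A.3 Validity and efficiency

**Proof of Theorem 5.2.** The budget is met by construction. Given scouting, $T$ has mean $\sum_kW_k\mu_k$. Lemma A.3 then gives $\mathbb ET=\bar\Delta$.

Along the stated sequence, Lemma A.3 gives $\sqrt{n_b}(\sum_kW_k\mu_k-\bar\Delta)=o_P(1)$. Trimming has vanishing probability. Thus
$$\sqrt{n_b}(T-\bar\Delta)=\sqrt{n_b}\sum_i(\xi_i/\pi_i-1)y_i+o_P(1).$$
Given scouting, the summands are independent and centered, with total covariance $\Gamma$. Those with $\pi_i=1$ vanish. For the others, (7) gives
$$\frac{\sqrt{n_b}\,\|y_i\|}{\pi_i}\le\frac1{\sqrt{n_b}\,x_k}\le4n_b^{-1/6}. \tag{8}$$
The conditional Lindeberg condition follows, so $\sqrt{n_b/\Gamma_{jj}}\,(T_j-\bar\Delta_j)\xrightarrow{d}\mathcal N(0,1)$.

The untrimmed version of $\hat\Gamma$ has conditional mean $\Gamma$. By (8), each of its entries has conditional variance at most $16n_b^{-1/3}\operatorname{Tr}\Gamma$. Hence $\hat\Gamma-\Gamma=o_P(1)$, and Slutsky's theorem finishes the proof. □

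**Proof of Theorem 5.3.** The law of total variance and Lemma A.5 give
$$V\le\mathbb E\operatorname{Tr}\Gamma+n_b\,\mathbb E\Big\|\sum_kW_k\mu_k-\bar\Delta\Big\|^2+C\varepsilon .$$
In the unmerged case, Lemmas A.3 and A.4 bound this by $V_{\rm or}+C\varepsilon$.

In the merged case, they bound it by $S^2+C\varepsilon+4\beta/\varepsilon^3$. By (5), $S^2\le V_{\rm or}+\rho$. Finally, $K>n_b\varepsilon^3$ implies $\rho<(K/n)/\varepsilon^3$, which proves (4). □

### A.4 The minimax rate

**Proof of Theorem 5.4.** For the upper bound, set
$$\varepsilon=\min\big\{(K/n_b)^{1/3},\ \max\{b_0^{1/4},n_b^{-1/3}\}\big\}.$$
If $\varepsilon\le1/22$, Theorem 5.3 gives excess variance at most $C\varepsilon$. Otherwise, use the following *fallback*: sample $n_b$ units independently with probabilities $s_i/n$, and average $\Delta_i/s_i$. This is unbiased and has $V\le1\le22\varepsilon$.

For the lower bounds, it suffices to consider scalar residuals and constant scores, with covariates that reveal only the stratum. We use strata $0,1,\dots,J$. Stratum $0$ has $Jm$ units, and each other stratum has $m$ units. Thus $w_0=1/2$ and $w_k=1/(2J)$ for $k\ge1$.

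**Step 1: Reduction to independent labels.** A *configuration* $P=(P_0,\dots,P_J)$ assigns each stratum a law on a fixed finite subset of $[-1,1]$. Let $\vartheta(P)$ be its weighted mean. Define $S(P)$ and $\beta(P)$ from its stratum moments.

If labels are drawn independently from these laws, an unbiased procedure satisfies
$$\mathbb E_PT=\vartheta(P)\quad\text{for every }P. \tag{9}$$
Fix a finite family of configurations, all with $\beta(P)<b_0$. Suppose that every procedure satisfying (9) has
$$n_b\operatorname{Var}_P(T)\ge S(P)^2+\delta \tag{10}$$
for some member of the family. We claim that $\mathcal R\ge\delta$.

Given $P$, form a pool whose stratum frequencies are within $1/m$ of $P$, using no values outside its supports. Permute each stratum uniformly at random. Fix the procedure's random seed. The probability of any possible sequence of at most $n_b$ labels then differs from its probability under independent sampling by a factor $1+o(1)$ as $m\to\infty$. This factor is uniform over procedures and over the finite family.

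On the permuted pool, $\bar\Delta\to\vartheta(P)$ and $b\to\beta(P)$. The caps $c_k$ tend to infinity, so $V_{\rm or}\le S(P)^2+o(1)$. For the member satisfying (10), the average of $V$ over permutations is at least $S(P)^2+\delta-o(1)$. Some permutation therefore has excess variance at least $\delta-o(1)$, proving the claim.

**Step 2: The hard family.** We use a parameter $\chi\in\{0,1\}$, with $J=1$ whenever $\chi=1$. Let $a>0$ be below a sufficiently small absolute constant and satisfy
$$a^3\le\frac J{8100\,n_b}. \tag{11}$$
Put $p=9a^2$, $q=9a$ and $\nu=(1-p)qa$. For $k=1,\dots,J$, independently draw uniform $\zeta_k\in\{-1,1\}$ and $z_k\in\{0,1\}$. A label from stratum $k\ge1$ is generated as follows.

- With probability $1-p$, it is *ordinary*. It equals $a$ times a random sign of mean $q\zeta_k$.
- With probability $p$, it is *special*. It equals $z_k$ times a fair sign.

The mean of stratum $k$ is $\nu\zeta_k$. Labels in stratum $0$ are random signs of mean $\chi\nu\zeta_1$. Consequently, $\beta(P)\le81a^4$ when $\chi=0$, and $\beta(P)=0$ when $\chi=1$.

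Expectations below also average over $(\zeta,z)$. We have $r_0=1$. For $k\ge1$, we have $r_k\le a$ if $z_k=0$, and $r_k\le\sqrt{10}\,a$ if $z_k=1$. Together with (11), this gives
$$\mathbb ES(P)^2\le\frac14+\frac{1+\sqrt{10}}4a+\frac52a^2,\qquad n_b\,\mathbb E\vartheta(P)^2\le\frac{n_b\nu^2}J\le\frac a{100}. \tag{12}$$

**Step 3: A martingale with second moment at most $n_b$.** Let $\mathcal F_t$ contain the seed and the first $t$ labels. All processes are held constant after the procedure stops. The likelihood factorizes, so the variables $\zeta_k,z_k$ remain independent given $\mathcal F_t$. Write $m_{k,t}=\mathbb E[\zeta_k\mid\mathcal F_t]$.

Let $j_t$ and $G_t$ be the number and the sum of the labels observed in stratum $0$. Let $Q_t$ be the sum of the special labels. With $\Lambda=2/(3q)$ and $\kappa=1-\chi\Lambda\nu$, define
$$Z_t=\kappa\,(G_t-\chi\nu j_tm_{1,t})+\frac{Q_t}{\sqrt p}+\Lambda\sum_{k=1}^Jm_{k,t},\qquad Z=Z_{n_b}.$$
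We have $Z_0=0$ and $0\le\kappa\le1$. Condition (11) gives $0\le\kappa\chi\nu j_t\le\Lambda$.

We use the following form of Bayes' rule. Suppose $\zeta$ has posterior mean $\bar m$, and we observe a sign $y$ of conditional mean $h\zeta$. The posterior mean then changes by
$$hg\,(y-h\bar m),\qquad g=\frac{1-\bar m^2}{1-h^2\bar m^2}\in[0,1]. \tag{13}$$
The factor $y-h\bar m$ has conditional mean zero and variance at most one.

*A query in stratum $0$.* If $\chi=0$, the increment of $Z_t$ is a fair sign. If $\chi=1$, formula (13) shows that the increment is
$$(y-\nu m_{1,t-1})\big[\kappa+(\Lambda-\kappa\nu j_t)\nu g\big].$$
The bracket is determined before $y$ is seen and lies in $[0,\kappa+\Lambda\nu]=[0,1]$. In both cases, the increment is centered and has conditional variance at most one.

*A query in stratum $k\ge1$.* The increment is
$$\frac{Q_t-Q_{t-1}}{\sqrt p}+(\Lambda-\kappa\chi\nu j_t)(m_{k,t}-m_{k,t-1}).$$
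Both terms are centered, and they are never simultaneously nonzero. In particular, $Z_t$ is a martingale.

Call the query *early* if no special label has previously appeared in stratum $k$, and *late* otherwise. The first term has conditional variance $\mathbb P(z_k=1\mid\mathcal F_{t-1})$. This equals $1/2$ for an early query and is at most one for a late query. By (13), the second term has conditional variance at most $\Lambda^2q^2=4/9$.

For late queries, we bound the second terms together. The martingale $m_{k,t}$ lies in $[-1,1]$. By optional stopping, the expected sum of its squared increments after the first special label in stratum $k$ is at most the probability that such a label appears. Summed over $k$, these probabilities equal $p\,\mathbb EN_{\rm early}$, where $N_{\rm early}$ counts early queries.

Let $N_{\rm late}$ count late queries. Since $\Lambda^2p=4/81$, we obtain
$$\mathbb EZ^2\le\mathbb Ej_{n_b}+\mathbb EN_{\rm late}+\Big(\frac12+\frac49+\frac4{81}\Big)\mathbb EN_{\rm early}\le n_b. \tag{14}$$

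**Step 4: Correlation forced by unbiasedness.** We may assume $\mathbb ET^2<\infty$, since otherwise (10) is immediate. The left side of (9) is a polynomial in the label probabilities, so it can be differentiated term by term.

Differentiating in the mean of stratum $0$ gives
$$\mathbb E[T(G_{n_b}-\chi\nu j_{n_b}\zeta_1)]=\frac{1-\chi\nu^2}2 .$$
Differentiating in the mean of the special signs gives
$$\mathbb E[TQ_{n_b}]=p\,\mathbb E\sum_{k\ge1}w_kz_k=\frac p4 .$$
Equation (9) itself gives
$$\mathbb E\Big[T\sum_k\zeta_k\Big]=\mathbb E\Big[\vartheta(P)\sum_k\zeta_k\Big]=\frac{\nu(1+\chi)}2 .$$
Because $T$ and $j_{n_b}$ are $\mathcal F_{n_b}$-measurable, we may replace $\zeta_k$ by $m_{k,n_b}$ on the left-hand sides. Therefore
$$\mathbb E[TZ]\ge\frac12+\frac{\sqrt p}4+\frac{\Lambda\nu}2-\frac{\nu^2}2\ge\frac12+\frac{13}{12}a-Ca^3 .$$

**Step 5: Choice of parameters.** Cauchy–Schwarz and (14) give $n_b\mathbb ET^2\ge(\mathbb E[TZ])^2$. Using (9) and (12),
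$$\mathbb E\big[n_b\operatorname{Var}_P(T)-S(P)^2\big]\ge\Big(\frac{13}{12}-\frac{1+\sqrt{10}}4-\frac1{100}\Big)a-Ca^2\ge\frac a{40}.$$
Thus (10) holds with $\delta=a/40$. We apply this twice, with $c$ sufficiently small:

- $\chi=0$, $J=K-1$ and $a=c\min\{(K/n_b)^{1/3},b_0^{1/4}\}$;
- $\chi=1$, $J=1$ and $a=cn_b^{-1/3}$.

Both choices satisfy (11) and $\beta(P)<b_0$. The larger of the two resulting bounds proves the minimax rate.

**Label-free procedures.** Take $J=1$, so that the two strata have equal weight. One of them receives at most $n_b/2$ labels in expectation, whatever the configuration. Put fair signs in that stratum and zeros in the other. Then $\beta(P)=0$ and $S(P)^2=1/4$.

Let $G$ be the sum of the observed labels. Differentiating (9) gives $\mathbb E[TG]=1/2$, while $\mathbb EG^2\le n_b/2$. Hence $n_b\operatorname{Var}(T)\ge1/2$. Step 1, restricted to label-free procedures, applies with $\delta=1/4$. □

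### A.5 Unknown calibration error

**Proof of Proposition 5.5.** We use the fallback whenever the prescribed $\varepsilon$ exceeds $1/22$. The fallback also proves the claim for bounded $n_b$, so assume $n_b$ is large. If $(K/n_b)^{1/3}\le\eta$, take $\varepsilon=(K/n_b)^{1/3}$ and apply Theorem 5.3.

Otherwise, we first estimate $\beta$. Let $N$ be the largest power of two not exceeding $\eta^{-4}$, and put $L=\lceil128\log(4N)\rceil$. For each $j=0,\dots,\log_2N$, run $N2^{-j}$ independent trials. A trial picks two strata independently with probabilities $w_k$ and takes $L2^j$ draws from each. It raises an alarm if the squared distance between the two averages exceeds $2^{-j}$.

Let $Z$ count the alarms, and put $\hat\beta=(1+Z)/N$. The trials use $O(N\log^2N)=O(\eta n_b)$ labels.

Let $\delta$ be the difference of the two stratum means in a trial. Then $\|\delta\|\le2$ and $\mathbb E\|\delta\|^2=2\beta$. Pinelis's inequality [21] states that the average of $t$ independent centered vectors of norm at most $4$ has norm above $z$ with probability at most $2e^{-tz^2/32}$. A trial therefore estimates $\delta$ to within $2^{-j/2}/2$, except with probability at most $1/(2N)$.

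There are fewer than $2N$ trials. Summing geometric series gives
$$\mathbb EZ\le1+N\,\mathbb E\sum_j2^{-j}\mathbf 1\{2^{-j}<4\|\delta\|^2\}\le1+16N\beta,$$
$$\mathbb EZ\ge\frac N2\,\mathbb E\sum_j2^{-j}\mathbf 1\{2^{-j}<\tfrac49\|\delta\|^2\}\ge\frac{2N\beta}9-\frac12 .$$
By Lemma A.2, $\mathbb E(1+Z)^{-1}\le2/(1+\mathbb EZ)$. Hence $\hat b=\hat\beta+K/n$ satisfies
$$\mathbb E\hat b\le16b+2/N,\qquad \mathbb E[b/\hat b]\le10. \tag{15}$$

Run the algorithm with the remaining budget $n_b'=(1-O(\eta))n_b$ and
$$\varepsilon=\min\{(K/n_b')^{1/3},\hat b^{1/4}\}.$$
Since $\hat b\ge\eta^4$, we have $\varepsilon\ge(n_b')^{-1/3}$. Conditional on the trials, the estimator is unbiased, and Theorem 5.3 bounds its excess variance at budget $n_b'$ by $C\varepsilon(1+b/\hat b)$.

By (15), the expectation of this bound is at most $C(K/n_b)^{1/3}$. By (15) and Jensen's inequality, it is also at most
$$C\,\mathbb E\big[\hat b^{1/4}+b^{1/4}(b/\hat b)^{3/4}\big]\le C(b^{1/4}+\eta).$$
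Every allocation feasible at budget $n_b$ is feasible at budget $n_b'$. By (2) and $A\le1$, returning to the normalization $n_b$ adds $O(\eta)$. This is absorbed in both bounds because $\eta<(K/n_b)^{1/3}$. □

### A.6 M-estimation

**Proof of Corollary 5.6.** An M-estimator with a smooth convex loss and nonsingular Hessian is root-$N$ consistent [22, Chapter 5]. Our smoothness assumptions therefore give
$$\|\tilde\theta-\theta^*\|+\|\tilde H-H\|+\max_i\|\tilde\Delta_i-\Delta_i\|=O_P(N^{-1/2}).$$
In particular, the rescaled residuals satisfy Assumption 5.1 with probability tending to one. A Taylor expansion of the full-pool gradient gives
$$\hat\theta-\theta^*=-\frac1n\sum_i\psi_i+\Big(T-\frac1n\sum_i\tilde\Delta_i\Big)+O_P(N^{-1}), \tag{16}$$
and $N^{-1}=o(n_b^{-1/2})$.

Conditioning on the stratum counts gives $\mathbb E\beta\le\beta_P+O(K/n)$. The miscalibration of the working residuals is at most $2\beta+O_P(N^{-1})$, and $N\varepsilon^3\to\infty$. In each regime, therefore, either there is eventually no merging, or the working value of $b/\varepsilon^3$ is $o_P(1)$.

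The proof of Theorem 5.2 now applies conditionally on the pool. Up to $o_P(1)$, the second term of (16) multiplied by $\sqrt{n_b}$ is a sum of conditionally independent centered vectors. Their total covariance is $\Gamma$, and their norms tend uniformly to zero.

In regime 2, the first term of (16) is $o_P(n_b^{-1/2})$, so normality follows. In regime 1, the weights, caps and $\hat r_k$ converge. The allocation $x$ also converges, being the unique minimizer of $\sum_kw_k\hat r_k^2/x_k$ under the budget and cap constraints. Hence $\Gamma$ converges to a constant matrix. The conditional central limit theorem for the second term and the ordinary one for the first then give independent normal limits.

To estimate $\Sigma$, add to $\hat\Gamma$ the product of $\rho$ and the sample covariance of $\tilde H^{-1}\nabla\ell_{\tilde\theta}$ over the first $N$ units. Both parts are consistent.

Finally, Lemmas A.3 and A.4 bound $\operatorname{Tr}\Gamma$ by the oracle variance of the working residuals plus $o_P(1)$. To pass to the original residuals, replace any allocation $x$ by $(1-\delta)x+\delta\mathbf 1$, which is also feasible. Since the squared difficulties differ uniformly by $O_P(N^{-1/2})$, the working oracle is at most
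$$V_{\rm or}+O(\delta)+O_P(N^{-1/2}/\delta)+O(N/n_b).$$
Taking $\delta=N^{-1/4}$ proves the trace bound. □
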